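# A Sharp Tractability Threshold for the Multi-Product Newsvendor Problem with Customer-driven Substitution and Independent Log-Concave Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected profit of a multi-product newsvendor with customer-driven substitution is not concave, and its first-order conditions are in general only necessary. This paper determines how much substitution can be allowed before they cease to be sufficient. Suppose that the demands are independent with finite means and continuous log-concave distribution functions, that every critical ratio is at least $\beta$, and that a unit of unmet demand passes at most a fraction $\gamma$ of its margin to other products. Let
$$\gamma^*(\beta)=\Big(1+\sqrt{2\ln(1/\beta)}\Big)^{-2}.$$
If $\gamma<\gamma^*(\beta)$, the first-order conditions have exactly one solution, and it is globally optimal, for any number of products. If $\gamma\le\gamma^*(\beta)$ and the densities are log-concave, a stochastic gradient method that uses only demand means and samples is a fully polynomial randomized approximation scheme. If $\gamma>\gamma^*(\beta)$, some instances have non-optimal stationary points, and there is no polynomial-time approximation scheme unless P = NP. Both negative results hold even when all densities are log-concave and all products have the same price, cost and salvage value.

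*Key words:* Newsvendor Problem, Demand Substitution, Log-Concavity, Global Optimality, Approximation Scheme, Computational Threshold

---

## 1. Introduction

A shopper who finds one brand sold out often buys another. A retailer should therefore choose the order quantities of a category jointly. In the standard model of this decision, fixed proportions of each product's unmet demand move to the other products. The first-order conditions of the model are a modified critical fractile rule, and they are easy to interpret and to estimate by simulation.

The difficulty is that a solution of these conditions need not be optimal. Nonconcavity can occur at arbitrarily small substitution rates, so weak substitution does not make the model a convex program. On the other hand, the known hardness proof uses deterministic demand and substitution rates larger than one. This leaves open the case of most practical interest, in which demands have ordinary continuous distributions and only some customers substitute. Do the first-order conditions then identify the optimal order, and can that order be computed efficiently?

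For independent log-concave demands, we show that both questions are governed by the same explicit threshold.

### 1.1. Relevant Literature

Parlar and Goyal (1984) gave a condition for concavity with two products, and Rajaram and Tang (2001) proposed a service rate heuristic. Netessine and Rudi (2003) derived necessary first-order conditions for any number of products and showed that the objective need not be quasiconcave. Schlapp and Fleischmann (2018) added capacity restrictions. Farahat and Lee (2018) and Feldman et al. (2026) give bounds and approximations for a different model, in which customers arrive and choose one at a time.

Our starting point is Zhang et al. (2021). They solved the deterministic model when margins are equal and the substitution matrix has row sums at most one. They proved NP-hardness from weighted max-cut, using rates that grow with the number of products. For finitely supported demand, they gave integer programming formulations, a double greedy algorithm with a stated ratio of $1/3$, and a Lagrangian bound whose guarantee depends on the range of demand. They left efficient exact methods for large stochastic instances as an open direction. We know of no earlier work that gives a sharp condition for global optimality or for the existence of an approximation scheme in this model.

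Other nonconvex inventory problems are known to have no spurious stationary points. The reason is usually a convexifying change of variables (Feng and Shanthikumar 2018, Fatkhullin et al. 2024) or dynamic programming structure (Bhandari and Russo 2019). We instead bound the Hessian at stationary points. Passing from such a bound to uniqueness is a classical topological step; see Morrow and Skerlos (2010) for its use in pricing. Our stochastic gradient analysis follows Ghadimi and Lan (2013).

The agreement of a uniqueness threshold with a computational threshold has a precedent in the hard-core model (Weitz 2006, Sly 2010). From Sly we take the plan of turning non-uniqueness into a two-state gadget for max-cut.

### 1.2. Summary of Main Contributions

The results concern independent demands with finite means and continuous log-concave distribution functions, except where stated otherwise.

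- (i) For $\gamma<\gamma^*(\beta)$, the first-order conditions have a unique solution, which is the optimal order (Theorem 1). The number of products, the substitution pattern and the demand scales are unrestricted.
- (ii) This conclusion does not come from concavity. It can also fail at every $\gamma>0$ if either independence or log-concavity is dropped (Proposition 2).
- (iii) For $\gamma\le\gamma^*(\beta)$ and log-concave densities, a $(1-\varepsilon)$-optimal order can be found with probability at least $3/4$, in time polynomial in the number of products, $1/\varepsilon$ and $1/\beta$. An additive guarantee needs only finite second moments in place of log-concave densities (Theorem 2).
- (iv) For every $\beta$ and every $\gamma>\gamma^*(\beta)$, non-optimal stationary points can occur, and approximation within some constant factor is NP-hard (Theorem 3). The hard instances would be trivial if demand were known.

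Section 2 defines the model. Sections 3 and 4 treat the tractable side of the threshold, Section 5 treats the other side, and Section 6 concludes. All proofs are in the Supplement.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The all-ones vector is $e$, the Euclidean norm is $\|\cdot\|$, and $\mathbb 1\{\cdot\}$ is an indicator. For a random variable $X$, let $\|X\|_2=(\mathbb EX^2)^{1/2}$.

## 2. Model Formulation

Product $i\in[n]$ has price $p_i$, cost $c_i$ and salvage value $s_i$, with $p_i>c_i>s_i$. Put $P_i=p_i-c_i$ and $S_i=p_i-s_i$, so that $0<P_i<S_i$. Its primary demand is $D_i$, with distribution function $F_i$. Each unit of unmet primary demand for $i$ creates $\alpha_{ij}\ge0$ units of demand for $j$, where $\alpha_{ii}=0$.

For an order vector $Q$, the substitute demand and the net stock of product $j$ are
$$W_j=\sum_i\alpha_{ij}(D_i-Q_i)_+,\qquad Z_j=Q_j-D_j-W_j.$$
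The retailer solves
$$v^*=\max_{Q\in\mathbb R^n_+}\Big\{\Pi(Q):=\sum_iP_iQ_i-\sum_iS_i\,\mathbb E(Z_i)_+\Big\}.\tag{1}$$
The same formula defines $\Pi$ on all of $\mathbb R^n$.

**Definition 1.** Let $\beta,\gamma\in(0,1)$. An instance has *type $(\beta,\gamma)$* if
$$P_i\ge\beta S_i\quad\text{and}\quad\sum_j\alpha_{ij}P_j\le\gamma P_i\qquad\text{for all }i\in[n].$$

With equal margins, $\gamma$ bounds the fraction of disappointed customers who try another product. Throughout, we write
$$\ell=\ln(1/\beta),\qquad\gamma^*(\beta)=(1+\sqrt{2\ell})^{-2}.$$

**Table 1** Values of the threshold

| $\beta$ | 0.5 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| $\gamma^*(\beta)$ | 0.211 | 0.294 | 0.359 | 0.470 | 0.574 | 0.767 |

**Assumption 1.** *The demands are independent, nonnegative and integrable. Each $F_i$ is continuous and log-concave.*

The condition on $F_i$ holds for every log-concave density, including the uniform, exponential and truncated normal. It also holds for all lognormal, gamma and Weibull distributions (Bagnoli and Bergstrom 2005).

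Suppose that, for each $Q$, the events $Z_j=0$ and $D_i=Q_i$ have probability zero. This is the case for independent continuous demands. Dominated convergence then shows that $\Pi$ is continuously differentiable, with the gradient found by Netessine and Rudi (2003):
$$\partial_i\Pi(Q)=P_i-\lambda_i-\sum_j\alpha_{ij}S_j\,\mathbb P(Z_j>0,\ D_i>Q_i),\qquad\lambda_i:=S_i\,\mathbb P(Z_i>0).\tag{2}$$
We call $Q\in\mathbb R^n$ *stationary* if $\nabla\Pi(Q)=0$.

## 3. Below the Threshold: Model Properties

We first bound the curvature of $\Pi$ at stationary points and then deduce that there is only one such point.

### 3.1. Curvature at Stationary Points

The following facts allow negative demands, which arise when we smooth the distributions.

**Lemma 1.** *Consider an instance of type $(\beta,\gamma)$ with real-valued integrable demands.*

*(i) We have $\Pi(Q)\le\sum_iP_i\mathbb ED_i$ on $\mathbb R^n$, and $\Pi(Q)\to-\infty$ as $\|Q\|\to\infty$.*

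*(ii) The value $\Pi(Q)$ is nondecreasing in the demands and in the rates. Replacing $D$ by $D'$ changes it by at most $(2/\beta)\sum_iP_i\mathbb E|D_i-D_i'|$.*

*(iii) If the demands are independent and continuous, then every stationary point satisfies*
$$P_i\max\{F_i(Q_i),\,1-\gamma\}\le\lambda_i\le P_i.$$
*In particular $F_i(Q_i)>0$, so $Q_i>0$ when $D_i\ge0$.*

*Proof:* See Section A.1. □

Call the demands *smooth* if they are independent, real-valued and integrable, with log-concave distribution functions and bounded, continuous, everywhere positive densities $f_i$.

**Proposition 1.** *Suppose that the demands are smooth and the instance has type $(\beta,\gamma)$ with $\gamma<\gamma^*(\beta)$. Then $\Pi$ is twice continuously differentiable. At every stationary point $Q$ and for every $d\in\mathbb R^n$,*
$$-d^\top\nabla^2\Pi(Q)\,d\ \ge\ C(\beta,\gamma)\sum_iP_i\frac{f_i(Q_i)}{F_i(Q_i)}\,d_i^2,\tag{3}$$
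*where $C(\beta,\gamma):=(1-\sqrt{2\gamma\ell})^2-\gamma>0$.*

*Proof:* See Section A.2. □

The idea is to condition on product $j$ having leftover stock. Stationarity and the log-concavity of $F_j$ bound its conditional mean substitute demand by $\ell F_j(Q_j)/f_j(Q_j)$. The log-concavity of the other distribution functions turns this into a bound on how strongly the other orders affect product $j$. The demand scales cancel when these bounds are summed.

### 3.2. Sufficiency of the First-Order Conditions

**Theorem 1.** *Suppose that Assumption 1 holds and the instance has type $(\beta,\gamma)$ with $\gamma<\gamma^*(\beta)$. Then $\Pi$ has exactly one stationary point in $\mathbb R^n$. This point is strictly positive, maximizes $\Pi$ over $\mathbb R^n$, and is the only Karush–Kuhn–Tucker point of Model (1).*

*Proof:* See Section A.3. □

The next result shows that concavity cannot explain Theorem 1 and that both distributional hypotheses matter.

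**Proposition 2.** *For all $\beta,\gamma\in(0,1)$, there are instances of type $(\beta,\gamma)$ of each of the following kinds.*

*(i) The demands are independent and uniform, and $\Pi$ is not concave on $\mathbb R^n_+$.*

*(ii) The demands are uniform but dependent, and some stationary point is not optimal.*

*(iii) The demands are independent with bounded densities, all but one of them are uniform, and some stationary point is not optimal.*

*Proof:* See Section A.4. □

## 4. Below the Threshold: Approximation Algorithm

A nearly stationary point is exactly stationary for an instance with slightly different margins. Theorem 1 applies to that instance, so it is enough to find a point with a small gradient. Algorithm 1 shrinks the rates to move away from the threshold and adds noise to make the gradient Lipschitz.

---

**Algorithm 1** Stochastic gradient method for Model (1)

*Input:* $\varepsilon\in(0,1)$, a number $V\ge\sum_iP_i\|D_i\|_2$, and independent demand samples.

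1. Change units. Multiply $Q_i$ and $D_i$ by $P_i/V$, replace $\alpha_{ij}$ by $\alpha_{ij}P_j/P_i$ and $S_i$ by $S_i/P_i$, and then set $P_i=1$.
2. Set $\tau=\varepsilon\beta/n$, $\eta=\varepsilon^2/128$, $\rho=\varepsilon\eta^2\beta^4/(48n^3)$ and $J=\lceil16/(\rho\eta^2)\rceil$.
3. Let $\alpha'=(1-\varepsilon)\alpha$ and $D'_i=D_i+\tau U_i$, with independent $U_i$ uniform on $[0,1]$.
4. Start from $Q^0=0$. For $k=0,\dots,J-1$, sample $D'$, compute the net stocks $Z'$ from $(Q^k,D',\alpha')$, and set
$$Q_i^{k+1}=Q_i^k+\rho\Big(1-\eta-S_i\mathbb 1\{Z'_i>0\}-\mathbb 1\{D'_i>Q^k_i\}\sum_j\alpha'_{ij}S_j\mathbb 1\{Z'_j>0\}\Big).$$
5. Choose $k$ uniformly from $\{0,\dots,J-1\}$. Return $\widehat Q=(Q^k)_+$ in the original units.

---

**Theorem 2.** *Suppose that Assumption 1 holds, the demands have finite second moments, and the instance has type $(\beta,\gamma)$ with $\gamma\le\gamma^*(\beta)$.*

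*(i) Algorithm 1 uses $O(n^3\beta^{-4}\varepsilon^{-9})$ samples and $O(n^2)$ arithmetic operations per sample. With probability at least $3/4$, it returns an order with $\Pi(\widehat Q)\ge v^*-3\varepsilon V$.*

*(ii) If the densities are log-concave, one may take $V=2\sum_iP_i\mathbb ED_i$. Running the algorithm with $\beta\varepsilon/12$ in place of $\varepsilon$ then gives $\Pi(\widehat Q)\ge(1-\varepsilon)v^*$ with probability at least $3/4$.*

*Proof:* See Section A.5. □

The operation count does not depend on the demand scales, the spread of the prices, or the distance to the threshold. We have not optimized the exponents.

## 5. Above the Threshold: Complexity

The inequalities behind Proposition 1 are nearly tight when the distribution functions are exponential in shape, substitute demand is almost deterministic, and demand scales fall rapidly along a chain. We build hard instances with these features.

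### 5.1. Fluid Networks

Let $\xi$ be exponential with mean one, and define
$$L(q)=\mathbb E(q-\xi)_+=q_+-1+e^{-q_+},\qquad h(x)=x-\ell-1+e^{\ell}\,\mathbb E(\xi-x)_+.$$
Then $L'(q)=1-e^{-q_+}$ and $h'(x)=1-e^{\ell-x_+}$. Also $h\ge h(\ell)=0$ and $|h'|\le1/\beta$.

A *network* is a finite acyclic digraph with node scales $\sigma_u\in(0,1]$ and arc rates $A_{uv}\ge0$ satisfying $\sum_vA_{uv}\le\gamma$. For a real vector $q$ indexed by the nodes, put
$$w_v=\frac1{\sigma_v}\sum_uA_{uv}\sigma_uL(q_u),\qquad x_v=q_v+w_v,\qquad\Phi(q)=\sum_u\sigma_u\big[\gamma L(q_u)-h(x_u)\big].\tag{4}$$

**Lemma 2.** *In every network, $\Phi(q)\to-\infty$ as $\|q\|\to\infty$. Every stationary point of $\Phi$ has the following properties.*

*(i) If $w_u\ge\ell$, then $q_u=\ell-w_u\le0$.*

*(ii) If $w_u<\ell$, then $\ell-w_u\le q_u\le(\ell-w_u)/(1-\gamma)$.*

*(iii) Two nodes with the same value of $w$ and the same row of $A$ have the same value of $q$.*

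*Proof:* See Section A.6. □

Given a network and positive integers $m$ and $T$, define a newsvendor instance $I(m,T)$ as follows.

- Each node $u$ gives $m$ products of scale $\sigma_u$. There is one further product $\circ$, of scale $1$.
- Each copy of $u$ has substitution rate $A_{uv}/m$ to each copy of $v$, and rate $\gamma-\sum_vA_{uv}$ to $\circ$. All rates out of $\circ$ are zero.
- Every product has $P_i=1$ and $S_i=1/\beta$.
- The demands are $D_i=\sigma_i(T-\xi_i')$, where the $\xi_i'$ are independent copies of $\xi$ conditioned on $\xi\le T$.

This instance has type $(\beta,\gamma)$, and its densities are log-concave with bounded support.

Write $Q_i=\sigma_i(T-q_i)$, and define $w_i$ and $x_i$ for all products as in (4). The products other than $\circ$ form a network, whose objective we call $\Phi_m$. Set
$$\overline\Pi(Q)=B+\Phi_m(q)-h(x_\circ),\qquad B=(T-\ell-1)\Big(1+m\sum_u\sigma_u\Big).\tag{5}$$

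**Lemma 3.** *Suppose that the network has $\nu$ nodes, each with at most two predecessors, and that $T\ge\ell/(1-\gamma)$. Then*
$$\max_{Q\ge0}\overline\Pi(Q)=B+m\max\Phi,\qquad\sup_{Q\in\mathbb R^n}|\Pi(Q)-\overline\Pi(Q)|\le m\nu\zeta,$$
*where $\zeta=\beta^{-1}\big(3/\sqrt m+4T/(e^T-1)\big)$.*

*Proof:* See Section A.7. □

### 5.2. A Two-State Network and Hardness of Approximation

Above the threshold, a long path has an interval of values that its last nodes cannot take at an optimum. As the first rate varies, the optimum must jump across this interval. At the jump there are two optimal states.

**Lemma 4.** *Let $\gamma>\gamma^*(\beta)$. There are a path network $0\to1\to\dots\to k+1$, a rational $a\in(0,\gamma)$ and a number $\delta>0$ with the following properties. All rates are at most $a$, and all data except possibly $A_{01}$ are rational. Call the path* high *if $q_k\ge\delta$ and $q_{k+1}\le0$, and* low *if $q_k\le0$ and $q_{k+1}\ge\delta$.*

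*(i) Suppose that a network contains the path, no additional arc enters the path, and additional arcs leave it only from $k$ and $k+1$. Then the path is high or low at every maximizer of that network.*

*(ii) The path alone has both a high maximizer and a low maximizer.*

*Proof:* See Section A.8. □

**Theorem 3.** *Fix $\beta\in(0,1)$ and $\gamma\in(\gamma^*(\beta),1)$. Consider instances of type $(\beta,\gamma)$ in which all products have the same price, cost and salvage value, the substitution digraph is acyclic, and the demands are independent with log-concave densities of bounded support.*

*(i) Some such instance has a strictly positive stationary point that is not optimal.*

*(ii) There is $\varepsilon_0=\varepsilon_0(\beta,\gamma)>0$ such that finding $Q\ge0$ with $\Pi(Q)\ge(1-\varepsilon_0)v^*$ is NP-hard on these instances. This holds even when the rates and demand distributions come from a fixed finite list.*

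*Proof:* See Section A.9. □

With known demand, these instances are solved by $Q=D$ (Zhang et al. 2021, Corollary 1). Their hardness is therefore caused by uncertainty.

## 6. Concluding Remarks

For independent demands with log-concave densities, the curve $\gamma^*(\beta)$ separates two regimes. Below it, the modified critical fractile rule characterizes the optimal order, and stochastic gradient ascent approximates the optimal profit to any accuracy in polynomial time. Above it, the rule can have non-optimal solutions, and no polynomial-time approximation scheme exists unless P = NP.

The threshold is a worst-case statement, and particular instances above it may be easy. For example, the main test instances of Zhang et al. (2021) have uniform demands, critical ratios near $0.7$ and row sums $0.8$, so Theorem 1 does not cover them. We leave open the thresholds for specific distribution families and the forms of dependence that preserve a positive threshold.

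---

# Supplement

## A. Proofs

### A.1 Proof of Lemma 1

(i) The realized profit of product $i$ is
$$P_i\min\{Q_i,D_i+W_i\}-(S_i-P_i)(Z_i)_+.\tag{6}$$
Since $\min\{Q_i,D_i+W_i\}\le D_i-(D_i-Q_i)_++W_i$, Definition 1 gives
$$\Pi(Q)\le\sum_iP_i\mathbb ED_i-(1-\gamma)\sum_iP_i\mathbb E(D_i-Q_i)_+-\sum_i(S_i-P_i)\mathbb E(Z_i)_+.$$
This proves the upper bound. It also shows that $\mathbb E(D_i-Q_i)_+$ and $\mathbb E(Z_i)_+$ are bounded on each superlevel set of $\Pi$. The first of these bounds every $Q_i$ from below and every $\mathbb EW_i$ from above. The second then bounds $Q_i$ from above.

(ii) Each $Z_j$ is nonincreasing in the demands and the rates. Changing the demands moves $Z_j$ by at most $|D_j-D'_j|+\sum_i\alpha_{ij}|D_i-D'_i|$. Multiply by $S_j\le P_j/\beta$, sum over $j$, and use Definition 1.

(iii) Equation (2) gives $\lambda_i\le P_i$ for all $i$. By independence, $\mathbb P(Z_j>0\mid D_i=y)$ is nonincreasing in $y$. Hence
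$$\mathbb P(Z_j>0,\ D_i>Q_i)\le\mathbb P(Z_j>0)\,(1-F_i(Q_i)).$$
Using (2) again,
$$\lambda_i\ge P_i-(1-F_i(Q_i))\sum_j\alpha_{ij}\lambda_j\ge P_i\big[1-\gamma(1-F_i(Q_i))\big].$$
The bracket is at least $F_i(Q_i)$ and at least $1-\gamma$. Finally, $F_i(Q_i)\ge\mathbb P(Z_i>0)>0$. □

### A.2 Proof of Proposition 1

Write
$$r_i=\frac{f_i(Q_i)}{F_i(Q_i)}>0,\qquad I_i=\mathbb 1\{D_i>Q_i\},\qquad M_j=\sum_i\alpha_{ij}I_id_i.$$
Let $\mathbb E_j$ denote expectation conditional on $Z_j>0$. Put $\pi_{ij}=\mathbb E_jI_i$ and $\overline M_j=\mathbb E_jM_j=\sum_i\alpha_{ij}\pi_{ij}d_i$.

**(1) The Hessian.** We have $\mathbb P(Z_j>0)=\mathbb EF_j(Q_j-W_j)$. By dominated convergence, this is continuously differentiable in $Q$, and its derivative in direction $d$ is $\mathbb E[f_j(Q_j-W_j)(d_j+M_j)]$.

For $i\ne j$, let $W_j^{-i}$ be $W_j$ without its $i$th term. Independence gives
$$\mathbb P(Z_j>0,\ D_i>Q_i)=\mathbb EF_j(Q_j-W_j)-F_i(Q_i)\,\mathbb EF_j(Q_j-W_j^{-i}).$$
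This is also continuously differentiable, with directional derivative
$$\mathbb E\big[I_if_j(Q_j-W_j)(d_j+M_j)\big]-r_id_i\,\mathbb P(Z_j>0,\ D_i\le Q_i).$$
By (2), $\Pi$ is twice continuously differentiable, and $H:=-d^\top\nabla^2\Pi(Q)d$ equals
$$H=\sum_jS_j\mathbb E\big[f_j(Q_j-W_j)(d_j+M_j)^2\big]-\sum_ir_id_i^2\sum_j\alpha_{ij}\lambda_j(1-\pi_{ij}).\tag{7}$$

The ratio $f_j/F_j$ is nonincreasing and $W_j\ge0$, so $f_j(Q_j-W_j)\ge r_jF_j(Q_j-W_j)$. Since $(W_j,M_j)$ is independent of $D_j$, the $j$th term of the first sum in (7) is at least
$$r_j\lambda_j\mathbb E_j(d_j+M_j)^2\ge r_j\lambda_j(d_j+\overline M_j)^2.$$

Put $K_i=\sum_j\alpha_{ij}\lambda_j$. Lemma 1(iii) gives $K_i\le\gamma P_i$, and stationarity says that $\sum_j\alpha_{ij}\lambda_j\pi_{ij}=P_i-\lambda_i$. Substituting into (7),
$$H\ge\sum_jr_j\Big[(P_j-K_j)d_j^2+2\lambda_jd_j\overline M_j+\lambda_j\overline M_j^2\Big].\tag{8}$$

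**(2) Substitute demand is small when stock is left over.** Log-concavity gives $F_j(Q_j-w)\le F_j(Q_j)e^{-r_jw}$. Therefore
$$\mathbb E_je^{r_jW_j}=\frac{\mathbb E[e^{r_jW_j}F_j(Q_j-W_j)]}{\mathbb P(Z_j>0)}\le\frac{S_jF_j(Q_j)}{\lambda_j}\le\frac{S_j}{P_j}\le e^\ell,$$
where the second inequality is Lemma 1(iii). By Jensen's inequality,
$$r_j\,\mathbb E_jW_j\le\ell.\tag{9}$$

**(3) A lower bound on substitute demand.** Fix $i\ne j$ and let $\psi(y)=\mathbb P(Z_j>0\mid D_i=y)$. This function is nonincreasing, so $\mathbb P(Z_j>0)\ge F_i(y)\psi(y)$. For $y\ge Q_i$, the density of $D_i$ conditional on $Z_j>0$ is thus
$$\frac{f_i(y)\psi(y)}{\mathbb P(Z_j>0)}\le\frac{f_i(y)}{F_i(y)}\le r_i.$$
It follows that $\mathbb P(D_i>Q_i+t\mid Z_j>0)\ge(\pi_{ij}-r_it)_+$ for $t\ge0$. Integrating over $t$ gives $\mathbb E_j(D_i-Q_i)_+\ge\pi_{ij}^2/(2r_i)$. Together with (9), this yields
$$r_j\sum_i\alpha_{ij}\frac{\pi_{ij}^2}{r_i}\le2\ell.\tag{10}$$

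**(4) Summation.** By the Cauchy–Schwarz inequality and (10),
$$r_j\overline M_j^2\le r_j\Big(\sum_i\alpha_{ij}\frac{\pi_{ij}^2}{r_i}\Big)\Big(\sum_i\alpha_{ij}r_id_i^2\Big)\le2\ell\sum_i\alpha_{ij}r_id_i^2.$$
Define $X,Y\ge0$ by $X^2=\sum_jP_jr_jd_j^2$ and $Y^2=\sum_j\lambda_jr_j\overline M_j^2$. Then
$$Y^2\le2\ell\sum_iK_ir_id_i^2\le2\gamma\ell X^2.$$
Since $\lambda_j\le P_j$, we also have $|\sum_jr_j\lambda_jd_j\overline M_j|\le XY$. Hence (8) gives
$$H\ge(1-\gamma)X^2-2XY+Y^2=(X-Y)^2-\gamma X^2.$$
The condition $\gamma<\gamma^*(\beta)$ is exactly $1-\sqrt{2\gamma\ell}>\sqrt\gamma$. As $X-Y\ge(1-\sqrt{2\gamma\ell})X\ge0$, inequality (3) follows, with $C(\beta,\gamma)>0$. □

### A.3 Proof of Theorem 1

We use the following observation repeatedly. Subtracting $g^\top Q$ from $\Pi(Q)$ gives the profit function of the instance with margins $P-g$ and the same $S$, $\alpha$ and $D$.

**(1) Smooth demands.** By Proposition 1, each stationary point has a negative definite Hessian. It is therefore an asymptotically stable equilibrium of the flow $\dot Q=\nabla\Pi(Q)$.

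By Lemma 1(i), every trajectory stays in a compact set. Its limit points are stationary, so it converges to one of these equilibria. Their basins of attraction are open and disjoint, and they cover the connected set $\mathbb R^n$. Hence there is exactly one stationary point. A global maximizer exists, so it is this point.

**(2) A tangent inequality.** Now let Assumption 1 hold. Choose $\beta'<\beta$ and $\gamma'>\gamma$ with $\gamma'<\gamma^*(\beta')$. Choose $\eta>0$ so that, whenever $\|g\|_\infty<\eta$, we have $P_i/2<P_i-g_i<S_i$ and the margins $P-g$ give type $(\beta',\gamma')$. The set
$$\mathcal U=\{Q:\|\nabla\Pi(Q)\|_\infty<\eta\}$$
is open.

Add independent $N(0,t^2)$ noise to the demands, and denote the resulting objects by $F_i^t$ and $\Pi^t$. Convolution preserves log-concavity (Prékopa 1973), so the new demands are smooth for $t>0$. By Lemma 1(ii), $\Pi^t\to\Pi$ uniformly as $t\to0$. Dominated convergence in (2) shows that $\nabla\Pi^t(Q)$ is jointly continuous in $Q$ and $t\ge0$. Thus the gradients converge uniformly on compact sets.

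Fix $Q\in\mathcal U$. For small $t$, part (1) applies to the smooth instance with margins $P-\nabla\Pi^t(Q)$. The point $Q$ is stationary for that instance and hence maximizes its profit. Letting $t\to0$ gives
$$\Pi(Y)\le\Pi(Q)+\nabla\Pi(Q)^\top(Y-Q)\qquad\text{for all }Q\in\mathcal U,\ Y\in\mathbb R^n.\tag{11}$$
In particular, every stationary point is a global maximizer. By Lemma 1, such a point exists and is strictly positive.

**(3) Uniqueness.** Let $Q$ and $Q+d$ be maximizers. Suppose that $s\in[0,1]$ and $Q+sd\in\mathcal U$. Apply (11) at this point with $Y=Q$ and with $Y=Q+d$, and average with weights $1-s$ and $s$. This shows that $Q+sd$ is a maximizer. Conversely, all maximizers lie in $\mathcal U$. The set of $s\in[0,1]$ that give maximizers is therefore both open and closed, so it equals $[0,1]$.

For small $t$, Proposition 1 applies at each point of this segment, with the margins shifted by the gradient of $\Pi^t$ at that point. Integrating (3) along the segment gives
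$$d^\top\big(\nabla\Pi^t(Q)-\nabla\Pi^t(Q+d)\big)\ge\frac{C(\beta',\gamma')}2\sum_iP_id_i\ln\frac{F_i^t(Q_i+d_i)}{F_i^t(Q_i)}.$$
The left side tends to zero and every summand is nonnegative. Also $F_i>0$ at both endpoints by Lemma 1(iii). Hence $F_i(Q_i+d_i)=F_i(Q_i)$ for all $i$.

A log-concave distribution function is strictly increasing where its value lies in $(0,1)$. So $d_i\ne0$ forces both values to equal $1$. Consequently, every $W_j$ is almost surely the same at $Q$ and at $Q+d$.

If $d_i\neq0$, equation (2) now gives
$$\mathbb P(D_i+W_i<Q_i)=\mathbb P(D_i+W_i<Q_i+d_i)=P_i/S_i\in(0,1).$$
Thus the support of $D_i+W_i$ has a gap. But this variable is a continuous function of independent variables whose supports are intervals, so its support is an interval. This contradiction shows that $d=0$.

**(4) Boundary points.** At a Karush–Kuhn–Tucker point, $\partial_i\Pi\le0$, with equality when $Q_i>0$. Thus $\lambda_i\le P_i$ when $Q_i>0$, while $\lambda_i=0$ when $Q_i=0$. If some $Q_i=0$, then (2) gives $\partial_i\Pi\ge(1-\gamma)P_i>0$, which is impossible. Every such point is therefore stationary. □

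### A.4 Proof of Proposition 2

Take source products $1,\dots,k$ and two further products $x,y$. Set every $S_i=1$. Let $\alpha_{ix}=\alpha_{xy}=a:=\beta\gamma$ for all sources $i$, with all other rates zero. Any margins in $[\beta,1)$ then give type $(\beta,\gamma)$.

Let $D_y$ be uniform on $[0,1]$ and independent of the other demands. Let $D_x$ have a density $f$ on $[0,1]$, and put $Q_x=Q_y=q:=(1+\beta)/2$. Then $q-W_y\ge\beta$, so $\mathbb P(Z_y>0)\ge\beta$.

Let $g$ be the density of $D_x+W_x$. In each example below, $f$ and $g$ are continuous near $q$, and differentiating (2) gives
$$\partial_x^2\Pi=-g(q)+aqf(q)-a^2\,\mathbb P(D_x>q).\tag{12}$$
When $D_x$ is uniform, this is at least $a\beta-g(q)$.

(i) Take $k=1$, $D_x$ uniform, $D_1$ independent and uniform on $[1/a,2/a]$, and $Q_1=0$. Then $g(q)=0$, so (12) is positive.

In the other two examples, every product will satisfy $\mathbb P(Z_i>0)\ge\beta$ and $F_i(Q_i)<1$. Define $P_i$ so that (2) vanishes. Then
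$$\beta\le P_i\le F_i(Q_i)+a(1-F_i(Q_i))<1.$$
So $Q$ is stationary for an instance of the required type, and it suffices to make (12) positive.

(ii) Take $k=1$, $D_x$ uniform, $D_1=MD_x$ and $Q_1=M\beta$. Ties have probability zero, so (2) holds. We have $\mathbb P(Z_1>0)=\beta$ and $\mathbb P(Z_x>0)\ge\beta$. Also $g(q)=1/(1+aM)$, so (12) is positive for large $M$.

(iii) Choose $k$ with $\beta^k<aq$, and let $u=(q-\beta)/(2k)$. Give the sources independent uniform demands on $[0,u]$ and orders $\beta u$. Then $W_x\le(q-\beta)/2$. Its law consists of an atom of mass $\beta^k$ at zero and a density bounded by some constant $C_0$.

Define $\omega\in(0,1)$ by $(1-\omega)(q+\beta)/2=\beta$. Independently of the sources, let $D_x$ be uniform on $[0,1]$ with probability $1-\omega$, and uniform on $[q-t,q+t]$ otherwise. Then $\mathbb P(Z_x>0)\ge\beta$ and $g(q)\le\beta^kf(q)+C_0$. Hence (12) is at least $(aq-\beta^k)f(q)-C_0-a^2$, which is positive for small $t$. □

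### A.5 Proof of Theorem 2

The change of units divides $\Pi$ by $V$ and preserves the type. We may therefore assume that
$$P_i=1,\qquad S_i\le1/\beta,\qquad\sum_j\alpha_{ij}\le\gamma,\qquad\sum_i\|D_i\|_2\le V=1.$$
Then $v^*\le1$ by Lemma 1(i). Let $\Pi'$ be the profit function for $(D',\alpha')$, and let $\Psi(Q)=\Pi'(Q)-\eta e^\top Q$. The demands $D'$ satisfy Assumption 1 by Prékopa's theorem, and their distribution functions are $(1/\tau)$-Lipschitz.

**(1) Finding a small gradient.** Moving $Q$ by $d$ changes each $Q_j-W'_j$ by at most $\|d\|_1$. Conditioning on all demands other than $D'_j$ shows that $\mathbb P(Z'_j>0)$ changes by at most $\|d\|_1/\tau$. Each joint probability in (2) changes by at most twice this amount. Each partial derivative therefore changes by at most $3\|d\|_1/(\beta\tau)$, so $\nabla\Psi$ is Lipschitz with Euclidean constant $\Lambda=3n/(\beta\tau)$.

The update direction is an unbiased estimate of $\nabla\Psi(Q^k)$, and its squared norm is at most $4n/\beta^2$. Thus
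$$\mathbb E\Psi(Q^{k+1})\ge\mathbb E\Psi(Q^k)+\rho\,\mathbb E\|\nabla\Psi(Q^k)\|^2-\frac{2n\Lambda\rho^2}{\beta^2}.$$
We have $\Psi(0)=0$, and $\Psi\le2$ by Lemma 1(i). Summing over $k$ gives
$$\frac1J\sum_{k<J}\mathbb E\|\nabla\Psi(Q^k)\|^2\le\frac2{\rho J}+\frac{2n\Lambda\rho}{\beta^2}\le\frac{\eta^2}4.$$
By Markov's inequality, the selected iterate $Q$ satisfies $\|\nabla\Psi(Q)\|\le\eta$ with probability at least $3/4$. Assume this event. Then $g:=\nabla\Pi'(Q)$ lies in $[0,2\eta]^n$.

**(2) Applying Theorem 1.** The point $Q$ is stationary for the instance $(D',\alpha')$ with margins $e-g$. This instance has type $(\beta',\gamma')$, where
$$\beta'=(1-2\eta)\beta,\qquad\gamma'=\frac{(1-\varepsilon)\gamma}{1-2\eta}.$$
Since $\sqrt{2\ln(1/\beta')}\le\sqrt{2\ell}+\sqrt{8\eta}=\sqrt{2\ell}+\varepsilon/4$, we obtain
$$\frac{\gamma'}{\gamma^*(\beta')}\le\frac{(1-\varepsilon)(1+\varepsilon/4)^2}{1-2\eta}\le\frac{1-\varepsilon/2}{1-2\eta}<1.$$
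By Theorem 1, $Q$ is positive and maximizes $\Pi'(Y)-g^\top Y$. Hence $\widehat Q=Q$ and
$$\Pi'(\widehat Q)\ge\Pi'(Y)-2\eta\|Y\|_1\qquad\text{for all }Y\ge0.\tag{13}$$

**(3) Comparison with an optimal order.** Let $Q^*$ solve Model (1). Put $\overline D_i=D_i+\sum_j\alpha_{ji}D_j$, so that $\sum_i\|\overline D_i\|_2\le2$. Let $R_i=\|\overline D_i\|_2/\varepsilon$ and $Q^\dagger_i=\min\{Q_i^*,R_i\}$.

With $W_i$ held fixed, lowering $Q_i^*$ to $Q_i^\dagger$ reduces (6) by at most $(\overline D_i-R_i)_+\le\overline D_i^2/(4R_i)$. Lowering the other orders increases $W_i$, which cannot reduce (6). Therefore $\Pi(Q^\dagger)\ge v^*-\varepsilon/2$.

Take $Y=(1-\varepsilon)Q^\dagger$, so that $\|Y\|_1\le2/\varepsilon$. Each effective demand $D'_i+W'_i$ at $Y$ is at least $1-\varepsilon$ times the original effective demand at $Q^\dagger$. Hence $\Pi'(Y)\ge(1-\varepsilon)\Pi(Q^\dagger)$.

Lemma 1(ii) gives $\Pi(\widehat Q)\ge\Pi'(\widehat Q)-\varepsilon$. Combining these bounds with (13),
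$$\Pi(\widehat Q)\ge(1-\varepsilon)(v^*-\varepsilon/2)-\varepsilon/32-\varepsilon\ge v^*-3\varepsilon.$$
Since $J=O(n^3\beta^{-4}\varepsilon^{-9})$, part (i) follows.

**(4) Log-concave densities.** Return to the original units, and let $\mu_i=\mathbb ED_i$. A log-concave density has nonincreasing mean residual life (Bagnoli and Bergstrom 2005). For $y\ge0$, it follows that
$$\mu_i-y\le\mathbb E(D_i-y)_+\le\mu_i(1-F_i(y)).$$
Integrating the second inequality gives $\mathbb ED_i^2\le2\mu_i^2$, so $V=2\sum_iP_i\mu_i$ is admissible.

The two inequalities together give $F_i(y)\le y/\mu_i$. Ordering $\beta\mu_i$ of each product and ignoring substitute demand, we get
$$v^*\ge\sum_i\Big(\beta P_i\mu_i-\frac{S_i\beta^2\mu_i}2\Big)\ge\frac{\beta V}4.$$
Part (ii) now follows from part (i). □

### A.6 Proof of Lemma 2

Since $q_u\le x_u$, the bracket in (4) is at most $\gamma(x_u)_+-h(x_u)$. This function is bounded above and tends to $-\infty$ as $|x_u|\to\infty$. So $x$ is bounded on each superlevel set of $\Phi$. Solving $q_u=x_u-w_u$ in topological order shows that $q$ is bounded there too.

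The stationarity equations are
$$h'(x_u)=K_uL'(q_u),\qquad K_u:=\gamma-\sum_vA_{uv}h'(x_v).$$
Because $h'<1$, every $K_u$ is nonnegative. Hence every $h'(x_u)$ is nonnegative, which gives $x_u\ge\ell$ and $K_u\le\gamma$. By convexity of the exponential,
$$e^{\ell-x_u}=1-K_u+K_ue^{-(q_u)_+}\ge e^{-\gamma(q_u)_+}.$$
Therefore
$$\ell\le q_u+w_u\le\ell+\gamma(q_u)_+,\tag{14}$$
and (i) and (ii) follow.

In case (i), $w_u$ determines $q_u$. In case (ii), we have $e^{-q_u}(e^{\ell-w_u}-K_u)=1-K_u$, so $(w_u,K_u)$ determines $q_u$. This proves (iii). □

### A.7 Proof of Lemma 3

Apply Lemma 2(iii) to the network of copies. At a maximizer of $\Phi_m$, all copies of a node have the same $q$. At such points $\Phi_m=m\Phi$, so $\max\Phi_m=m\max\Phi$. Choosing $q_\circ=\ell-w_\circ$ makes $h(x_\circ)=0$. All these coordinates are at most $\ell/(1-\gamma)\le T$, so the corresponding orders are nonnegative. This proves the first assertion.

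For the second, couple $\xi'_i=\xi_i-T\lfloor\xi_i/T\rfloor$, where the $\xi_i$ are independent exponentials. Then $\mathbb E|\xi_i-\xi_i'|=T/(e^T-1)$. There are at most $2m\nu$ products. By Lemma 1(ii), replacing $\xi'$ by $\xi$ changes $\Pi$ by at most $4m\nu T/(\beta(e^T-1))$.

Next replace each $W_i$ by its mean $\sigma_iw_i$. This changes the profit by at most $\beta^{-1}\sum_i(\operatorname{Var}W_i)^{1/2}$. Each $(q_j-\xi_j)_+$ has variance at most one. Hence $\operatorname{Var}W_i\le2/m$ for $i\ne\circ$, and $\operatorname{Var}W_\circ\le m\nu$. The change is thus at most $3\nu\sqrt m/\beta$.

After both replacements, product $i$ contributes
$$\sigma_i\big[T-q_i-e^\ell\,\mathbb E(\xi-x_i)_+\big]=\sigma_i\big[T-\ell-1+w_i-h(x_i)\big].$$
Every row of the substitution matrix except that of $\circ$ sums to $\gamma$. Therefore $\sum_i\sigma_iw_i=\gamma\sum_{i\ne\circ}\sigma_iL(q_i)$, and the contributions add up to (5). □

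### A.8 Proof of Lemma 4

The hypothesis says that $\sqrt{2\gamma\ell}>1-\sqrt\gamma$. We can therefore choose a rational $a\in(0,\gamma)$ such that $s:=\sqrt{2a\ell}$ satisfies $(1-s)^2<\gamma$. Then choose $k\ge3$ with
$$\Delta:=\gamma(k-1)-1-s^2-(k-2)(1-s)^2>0.$$
For a small rational $t\in(0,1)$ and a parameter $\theta\in[0,a]$, set
$$\sigma_j=t^{2j}\ \ (0\le j\le k+1),\qquad A_{01}=\theta,\qquad A_{j,j+1}=a\ \ (1\le j\le k).$$
Define $\delta>0$ by $aL(\delta)=\ell t^2$. Then $\delta\to0$ as $t\to0$, and we assume that $\delta<\ell$.

(i) Consider a maximizer of any network as in the statement. For $1\le j\le k$ we have $w_{j+1}=aL(q_j)/t^2$. Lemma 2 therefore gives
$$q_j\ge\delta\ \Rightarrow\ q_{j+1}\le0,\qquad q_j\le0\ \Rightarrow\ q_{j+1}\ge\ell>\delta.\tag{15}$$
It remains to exclude $q_k\in(0,\delta)$.

Suppose that $q_k\in(0,\delta)$. Applying (15) backwards shows that $q_j\in(0,\delta)$ for $1\le j\le k$. By Lemma 2 and (14), these nodes have $w_j\in(\ell-\delta,\ell)$ and $x_j\in[\ell,\ell+\delta]$. Hence, as $t\to0$,
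$$L''(q_j)\to1,\qquad h'(x_j)\to0,\qquad h''(x_j)\to1.$$
For $1\le j<k$ we also have $aL(q_j)/t^2=w_{j+1}\to\ell$. Since $L'(q)^2/(2L(q))\to1$ as $q\downarrow0$, this gives $aL'(q_j)/t\to s$. All these limits are uniform in $\theta$, in the surrounding network and in the maximizer.

Put $z_j=(-1)^j$ for $1\le j<k$, and $z_0=z_k=0$. Move $q_j$ at speed $t^{-j}z_j$ for $1\le j<k$, keeping all other coordinates fixed. Only the terms of (4) belonging to nodes $1,\dots,k$ change, and they are twice differentiable along this direction. The second derivative of $\Phi$ is
$$\sum_{j=1}^{k-1}\big(\gamma-ah'(x_{j+1})\big)L''(q_j)-\sum_{j=1}^kh''(x_j)\Big(z_j+\frac{aL'(q_{j-1})}t\,z_{j-1}\Big)^2.$$
This converges uniformly to $\Delta>0$. Fix $t$ small enough that it is positive. This contradicts maximality, so (i) holds for every $\theta\in[0,a]$.

(ii) Consider the path alone. The set of pairs $(\theta,q)$ with $q$ a maximizer is closed by continuity and bounded by Lemma 2. Thus the values of $\theta$ that admit a high maximizer form a closed set, as do those that admit a low maximizer. By (i), these two sets cover $[0,a]$.

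At $\theta=0$ we have $w_1=0$, so $q_1\ge\ell>\delta$. At $\theta=a$ we have $q_0\ge\ell>\delta$, so $w_1\ge\ell$ and $q_1\le0$. By (15), the path is in opposite states at these two endpoints. Both closed sets are therefore nonempty. Since $[0,a]$ is connected, they share a point $\theta^*$. Set $A_{01}=\theta^*$. □

### A.9 Proof of Theorem 3

Increasing $\beta$ and decreasing $\gamma$ only shrinks the class of instances. By continuity of $\gamma^*$, we may therefore assume that both are rational. Take the path of Lemma 4, and let $\Phi^*$ be its maximum value.

**Part (i).** We use the mountain pass theorem (Ambrosetti and Rabinowitz 1973) in the following form. Let a $C^1$ function on a Euclidean space tend to $-\infty$ at infinity. Suppose that it is at most $b$ on a hyperplane and exceeds $b$ at a point on each side. Then it has a stationary point of value at most $b$.

The hyperplane $q_k=\delta/2$ separates the high and low maximizers of the path and contains no maximizer. Since $\Phi$ tends to $-\infty$ at infinity, there is $\kappa>0$ with $\Phi\le\Phi^*-3\kappa$ on this hyperplane. Choose $m$ and $T\ge\ell/(1-\gamma)$ with $(k+2)\zeta\le\kappa$.

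Restrict the profit of $I(m,T)$ to the subspace on which all copies of each node have equal orders. There $\overline\Pi=B+m\Phi-h(x_\circ)$. By Lemma 3, the restricted profit is at most $B+m(\Phi^*-2\kappa)$ on the hyperplane, and at least $B+m(\Phi^*-\kappa)$ at a feasible point on each side. By Lemma 1(i) and the mountain pass theorem, it has a stationary point of value less than $v^*$.

The function $\Pi$ is invariant under permutations of the copies of a node. At this point, the partial derivatives for the copies of a node are thus equal. Their sum is zero, so each is zero. The point is therefore stationary for $\Pi$, and it is positive by Lemma 1(iii).

**Part (ii).** Let $\operatorname{mc}(G)$ be the maximum cut size of a graph $G$. There are constants $\rho_0<\rho_1$ such that, for cubic graphs on $N$ vertices, it is NP-hard to distinguish $\operatorname{mc}(G)\le\rho_0N$ from $\operatorname{mc}(G)\ge\rho_1N$ (Berman and Karpinski 1999).

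**(1) The network.** Take one copy of the path for each vertex of $G$. For each ordered pair $(u,v)$ of adjacent vertices, add a *detector* node with no outgoing arcs. It receives one arc from node $k$ of path $u$ and one from node $k+1$ of path $v$. Both arcs have rate $b=(\gamma-a)/3$. Give each detector the same rational scale $\tau\in(0,1]$, chosen so that
$$b\,\sigma_{k+1}L(\delta)\ge\ell\tau.$$
The result is a network with $\nu=(k+5)N$ nodes, each having at most two predecessors.

Let $\chi=\max_q\{\gamma L(q)-h(q)\}$. Taking $q=\ell$ shows that $\chi>0$. We claim that
$$\max\Phi=N\Phi^*+\tau\chi\operatorname{mc}(G).\tag{16}$$

At a maximizer, each path is high or low by Lemma 4(i), and its own terms sum to at most $\Phi^*$. If $u$ is low and $v$ is high, detector $(u,v)$ has $w=0$ and contributes at most $\tau\chi$. Otherwise one of its predecessors has $q\ge\delta$, so the detector has $w\ge\ell$. It then contributes zero by Lemma 2(i). Each edge between a high and a low path gives exactly one detector of the first kind, and the other edges give none. This proves the upper bound in (16).

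For the lower bound, use Lemma 4(ii) to put the paths in optimal high and low states according to a maximum cut. Detectors with $w=0$ can attain $\tau\chi$. The others attain zero at $q=\ell-w$. This proves (16).

**(2) The newsvendor instance.** Put $\kappa=\tau\chi(\rho_1-\rho_0)/10$. Replace $\theta^*$ in every path by a nearby rational $\theta\in[0,a]$. At a maximizer of either network, Lemma 2 gives $L(q_0)\le\ell/(1-\gamma)$ in each path. Since $|h'|\le1/\beta$, the maximum changes by at most
$$\frac{N\ell\,|\theta-\theta^*|}{\beta(1-\gamma)}.$$
Choose $\theta$ so that this is at most $\kappa N$. Then choose integers $m$ and $T\ge\ell/(1-\gamma)$ with $(k+5)\zeta\le\kappa$.

None of these constants depends on $G$. The instance $I(m,T)$ therefore has $O(N)$ products, with rates and distributions from a fixed finite list, and it can be constructed in polynomial time.

**(3) The gap.** Let $R=B+m\big(N\Phi^*+\tau\chi\operatorname{mc}(G)\big)$. By Lemma 3 and (16),
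$$\Big|\max_{Q\ge0}\overline\Pi-R\Big|\le\kappa mN,\qquad\sup_Q|\Pi-\overline\Pi|\le\kappa mN.$$
Lemma 1(i) gives $v^*\le T(k+6)mN$. Set $\varepsilon_0=\kappa/(T(k+6))$. Every feasible $Q$ with $\Pi(Q)\ge(1-\varepsilon_0)v^*$ then satisfies
$$R-4\kappa mN\le\overline\Pi(Q)\le R+\kappa mN.$$

The values of $R$ in the two max-cut cases differ by at least $10\kappa mN$. Formula (5) can be evaluated to accuracy $\kappa mN$ in polynomial time. The cutoff between the two cases is affine in $N$, and its constant coefficients are needed only to fixed precision. Such an order $Q$ therefore decides the max-cut gap problem in polynomial time. □
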